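# Workflow Mining with Hidden Tasks: Rediscovering Sound Free-Choice Nets without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splits, joins and skips that route a case through a workflow usually leave no event in the log. We study the discovery of sound free-choice workflow nets in which every task labels one transition and any number of further transitions are hidden. No block structure is assumed. We exclude only *restarts*, where a task triggers another task with which it can also run in parallel. Acyclic nets have no restarts. Given a log and a concurrency relation that the log exhibits, our β algorithm decides in polynomial time whether a net of this class with this concurrency relation fits the log. If so, it constructs one whose traces are contained in those of all the others. It rediscovers every net of the class, up to trace equivalence, from the concurrency relation and a log that exhibits this relation and each task's sets of direct successors. Without loops of length two, the relation can be read from any directly-follows complete log. We also show that admitting restarts makes it cryptographically hard to predict the traces of a net.

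**Key words:** Workflow mining, Hidden tasks, Free-choice nets, Soundness, Rediscovery.

## 1 Introduction

Van der Aalst, Weijters and Maruster [1] asked which workflow nets can be reconstructed from their logs. They proved that the α algorithm reconstructs sound structured workflow nets (SWF-nets) without short loops from complete logs, provided that every transition is recorded. Their own first example violates this proviso, because its AND-split and AND-join are invisible, and they left hidden tasks as an open problem.

Hidden tasks are the normal situation. Flow charts with exclusive and parallel gateways, the core of BPMN, are essentially free-choice workflow nets [12], and their gateways are not logged. To our knowledge, the existing rediscovery guarantees cover particular types of hidden transitions [16, 29] or hierarchically nested models [20, 21]. They do not cover even the acyclic sound free-choice nets.

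| case | trace |
|---|---|
| 1 | A B C D |
| 2 | B A |
| 3 | D C |
| 4 | A C B |

**Table 1.** A log of a process with hidden routing.

Table 1 illustrates what has to be found. The pairs A, B and B, C and C, D occur next to each other in both orders, so we regard them as concurrent. One explanation of the log is the following. A hidden choice starts either A and B, or C and D. After A, a second hidden choice starts or skips C. A hidden join waits for A and B, and then starts or skips D. Another hidden join waits for whatever is still running. This explanation also allows the unseen trace ABD. It will turn out that every explanation in our class with these concurrent pairs must allow it.

We consider all sound free-choice workflow nets with hidden transitions and without duplicate tasks, subject to one condition. No task may trigger a task with which it can also be concurrent. We call such a pair a *restart*. The typical example is a parallel block that repeats itself silently. Our results are as follows.

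1. **Least models.** Given a log and a concurrency relation that it exhibits, the β algorithm decides in polynomial time whether a restart-free net with that relation fits the log. If so, it returns one with the least set of traces (Theorem 4.9).
2. **Rediscovery.** Given the true concurrency relation, β recovers the traces of any restart-free net once the log exhibits that relation and every set of direct successors of every task. If there are no loops of length two and the log is also complete in the sense of [1], the log alone suffices (Theorem 4.10).
3. **Optimality.** On logs that exhibit the concurrency relation, β succeeds under any notion of completeness that is preserved by adding traces and that suffices for some miner for this class (Theorem 4.11).
4. **Hardness.** With restarts, efficient prediction of traces would break RSA, even if at most nine tasks are ever enabled together (Theorem 4.12).

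The main idea is to represent a hidden join by the set of tasks for which it waits. These sets can be computed from the graph of concurrent pairs and from triples of events in the log.

Sections 2 and 3 fix the setting. Section 4 develops the algorithm and its limitations, Section 5 discusses related work, and Section 6 concludes. Appendix A proves two structural theorems.

## 2 Preliminaries

We use standard Petri-net notation [9]. The symbol ⊂ denotes proper inclusion and ⊔ denotes disjoint union.

### 2.1 Workflow nets with hidden tasks

A workflow net has a source place i and a sink place o, and every node lies on a path from i to o. As in [1], it is *sound* if, started in [i], it is safe, has no dead transitions, can always reach [o], and marks o only in the marking [o]. It is *free-choice* if any two transitions have equal or disjoint presets.

**Definition 2.1. (Net)** A *net* N is a sound free-choice workflow net whose transitions are divided into a set T of *tasks* and a set of *hidden* transitions. Its set of *traces* L(N) consists of the projections onto T of the firing sequences from [i] to [o].

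We adopt two conventions. First, a task ▷ is the only consumer of i and a task ◁ is the only producer of o. Such tasks can be added to any net and to its traces. Second, each task has a single input place, of which it is the only consumer. This is achieved by inserting a hidden transition before each task.

A *cluster* is a preset of a transition, together with all transitions having that preset. It is *marked* if one of its places is marked and *enabled* if all are. We identify a task with its cluster. We use two known facts.

**Fact 2.2.** Let N be a net.

1. Every place lies in an S-component of the short-circuited net, and this component holds exactly one token in every reachable marking [2, 9].
2. For each cluster q, at most one reachable marking enables q and no other cluster. This is the blocking theorem [14, 27], and also a special case of [3].

**Property 2.3.** Let M be a reachable marking and Z a set of clusters. Some firing sequence from M avoids Z and ends in a marking that enables no cluster outside Z and is no further from [o] than M.

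*Proof.* Take a shortest sequence from M to [o]. An enabled cluster must fire in it, and by free choice its first firing can be moved to the front. Do this for a cluster outside Z, fire it, and repeat with the remaining sequence. ∎

In particular, the marking in Fact 2.2(2) exists. We call it M_q. From any reachable marking in which q is marked, M_q can be reached without firing q.

### 2.2 Concurrency and triggering

**Definition 2.4. (Concurrency, triggering, restart)** Let a and b be tasks of N.

- a ∥_N b iff a ≠ b and some reachable marking enables both.
- a ⇝_N b (a *triggers* b) iff firing a in M_a, followed by hidden transitions only, can lead to a marking that enables b.

A *restart* is a pair with a ⇝_N b and a ∥_N b. A *two-loop* is a pair of distinct tasks that trigger each other.

If a triggers b, then N has a path from a to b whose inner transitions are hidden. Repeating the parallel block "a and b" through a hidden transition creates a restart. Repeating it through a task does not.

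**Property 2.5.** Acyclic nets have neither restarts nor two-loops. A net whose only hidden transitions are those inserted by our convention has no restarts.

*Proof.* A two-loop gives a cycle. Given a restart (a, b), go from a marking enabling both tasks to M_a, firing b on the way, and then let a trigger b. Thus b fires twice, and the token of an S-component through b traverses a cycle.

For the second claim, let τ be the transition inserted before b. If a ⇝_N b, there is a place p ∈ a• ∩ •τ. Take a sequence that enables a and b, omit its last τ, and fire a. This puts two tokens in p. ∎

So the nets without restarts and two-loops include those that α is proved to rediscover in [1].

## 3 The rediscovery problem

A *log* is a finite set W of words in ▷(T∖{▷, ◁})\*◁ in which every task occurs. A *concurrency relation* ∥ is a symmetric irreflexive relation on T∖{▷, ◁}. We view (T, ∥) as a graph.

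**Definition 3.1. (Event order, fan)** The *events* of a word are its positions, labelled by tasks. Their order is the transitive closure of the pairs (e, f) such that e occurs before f and their labels are not related by ∥. We write e ⋖ f if f is a direct successor of e in this order. The *fan* of e is the set of labels of its direct successors.

This is the usual order of a Mazurkiewicz trace [10]. In case 1 of Table 1, the fan of A is {C, D} and the fan of B is {D}.

**Definition 3.2. (Exhibiting, model)** A log W *exhibits* ∥ if, whenever a ∥ b, some word of W has two unordered events labelled a and b. A *∥-model* of W is a restart-free net N with ∥_N = ∥ and W ⊆ L(N).

As in [1], write a >_W b if ab is a factor of a word in W. For a ≠ b, write a ∥_W b if a >_W b and b >_W a. The log W exhibits ∥_W and each of its symmetric subrelations. If start and end times are recorded, overlaps provide another source of ∥.

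**Definition 3.3. (Completeness)** A log W ⊆ L(N) is *>-complete* if it contains every factor of length two that occurs in L(N). It is *fan-complete* if every pair of a label and a fan that occurs in L(N), with respect to ∥_N, occurs in W.

The first notion is that of [1]. Some strengthening is unavoidable, because a hidden choice may start any selection of parallel tasks, and pairs do not reveal which selections are possible. A fan needs to be seen only once, in any context and any interleaving.

Different hidden routings can have the same traces. We therefore say that a miner *rediscovers* N if it returns a net with the traces L(N).

## 4 Workflow mining

We first replace nets by a normal form in which hidden joins are sets of tasks. We then show that the log determines these sets, which leads to the algorithm.

### 4.1 Hidden joins can be described by sets of tasks

In a finite poset, let ↑S denote the upward closure of S, and put ⇑q = ↑q∖{q}. An *upset* is an upward closed set.

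**Definition 4.1. (Machine)** A *machine* consists of a finite poset of *nodes*, an initial upset, and for every node q a family of sets of nodes, the *outcomes* of q. Its states are upsets, called *agendas*. If q is minimal in an agenda A and S is an outcome of q, then the *step* (q, S) fires q and leads to (A∖{q}) ∪ ↑S. A *run* leads from the initial agenda to ∅. The machine is *proper* if:

- **(P1)** every node is fired in some run;
- **(P2)** every step (q, S) at a reachable agenda A satisfies ↑S ∩ A ⊆ ↑q.

An agenda lists pending work, and each node waits for the pending nodes below it.

**Lemma 4.2.** Items 1 and 2 hold under (P1), and items 3 and 4 hold in every proper machine.

1. Each node q has a rank ρ(q) ∈ ℕ and an outcome s(q) such that all nodes of ↑s(q) have rank less than ρ(q).
2. From an agenda A, every upset C ⊆ A can be reached without firing a node of C.
3. A step (q, S) at a reachable A removes q and adds ↑S∖⇑q, which is disjoint from A∖{q}. The other minimal nodes stay minimal. In a step sequence from A, the first step of a node that is minimal in A can be moved to the front.
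4. Let B ⊔ C and B ⊔ C′ be reachable, where C and C′ are upsets. A sequence from B ⊔ C to B′ ⊔ C that fires no node of C also leads from B ⊔ C′ to B′ ⊔ C′.

*Proof.* (1) Let ρ(q) be the least number of steps that follow a step of q in a run, and let s(q) be the outcome of such a step. Every node of ↑s(q) is fired later in that run.

(2) A minimal node q of A∖C is minimal in A. Fire it with s(q) and repeat. Each step replaces a node by nodes of lower rank, so the process ends, and it ends in C.

(3) The first claim restates (P2). If another minimal node r were above a new node, then r ∈ ↑S ∩ A ⊆ ↑q, which is impossible. Hence steps of two different minimal nodes can be taken in either order, with the same result.

(4) A node of B is minimal in either agenda iff it is minimal in B. By (3), its step changes B in the same way in both agendas and keeps B disjoint from C and C′. ∎

**Definition 4.3. (Scope machine)** A *scope machine* for ∥ is a machine whose nodes, called *scopes*, are nonempty connected subsets of (T, ∥), ordered by inclusion. All singletons are scopes and are identified with tasks. Outcomes are sets of tasks, and the initial agenda is ↑▷. Firing a singleton *executes* its task, and a step (K, S) *releases* the tasks in S. The *traces* of the machine are the words executed by its runs.

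A task a ∈ K *closes* K if every scope Y with a ∈ Y ⊂ K has an outcome disjoint from K. The machine is *admissible* if it is proper and:

- **(S1)** ▷ is in no outcome, and a step at a reachable agenda leads to ∅ iff it executes ◁;
- **(S2)** distinct tasks on a reachable agenda are related by ∥;
- **(S3)** if a closes a scope that has b in an outcome, then a ∥ b does not hold.

Thus a scope becomes pending when one of its tasks is released, and it can fire when no smaller scope is pending. The next two theorems show that admissible machines capture the restart-free nets.

**Theorem 4.4.** For every restart-free net N there is an admissible scope machine for ∥_N with the same traces. Moreover, the tasks on a reachable agenda can be enabled together in N, and if a closes a scope that has b in an outcome, then a ⇝_N b.

*Proof.* See Appendix A.1 and A.2. ∎

**Theorem 4.5.** From an admissible scope machine one can construct in polynomial time a restart-free net with the same traces. Two distinct tasks are concurrent in this net iff they share a reachable agenda.

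*Proof.* See Appendix A.3. ∎

An agenda is *stable* if it equals ↑X for a set X of tasks. A *move* of a ∈ X executes a and then fires non-singleton scopes until the agenda is stable again. In every scope machine the following holds.

> (∗) If a closes K and S is an outcome of K, then some move from ↑a contains the step (K, S).

Indeed, fire the scopes Y with a ∈ Y ⊂ K in order of size, with outcomes disjoint from K. No subset of K is added, so K becomes minimal.

**Lemma 4.6.** Let ↑X be a reachable stable agenda of an admissible machine.

1. In a move of a from ↑X, each scope fires at most once, and a closes every scope that fires. The new set of tasks is the disjoint union of X∖{a} and the outcomes used.
2. A sequence from ↑X to ∅ that executes a word v can be rearranged into moves without changing v. The set X consists of the labels of the minimal events of v.
3. Every linearization of the event order of a trace is a trace.

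*Proof.* (1) After the first step, no scope containing a released task or a task of X∖{a} can fire. So a fired scope K contains a and cannot fire again. Every scope Y with a ∈ Y ⊂ K has fired earlier and has released no task of K. Disjointness follows from (P2).

(2) The rearrangement is by Lemma 4.2(3). A task c ∈ X stays on the agenda until it is executed. By (S2) it is concurrent with all tasks executed before it, so its first event is minimal. Every other event is released in the move of an earlier event, and lies above that event by (1) and (S3).

(3) It suffices to swap adjacent unordered events. By (2), both tasks are on the agenda just before the first is executed. Apply Lemma 4.2(3) to the second. ∎

### 4.2 The log reveals these sets

**Definition 4.7. (Log-based scopes)** Let Θ be the set of triples (c, a, b) such that some word of W has events e ⋖ f labelled a and b, and an event labelled c that is unordered with both. For all pairs a, b not related by ∥, let K(a, b) be the least sets of tasks such that:

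- **(i)** K(a, b) contains the connected component of a in the graph obtained from (T, ∥) by deleting the tasks concurrent with b;
- **(ii)** if (c, a′, b′) ∈ Θ and c, b′ ∈ K(a, b), then K(a′, b′) ⊆ K(a, b).

For Table 1 the graph is the path A–B–C–D. We obtain K(A, C) = {A}, K(B, D) = {A, B} and K(D, ◁) = {A, B, C, D}.

Rule (ii) is needed for loops. Suppose that a is repeatedly followed by b and c in parallel, and that the first c also waits for an initial task d. The join that repeats a must then wait for d, although d is concurrent with a. Rule (i) puts only b and c into K(b, a). The triple (b, d, c) adds K(d, c) = {a, d}.

**Theorem 4.8.** Let W exhibit ∥ and consist of traces of an admissible scope machine for ∥. If a closes K and b lies in an outcome of K, then K(a, b) = K.

*Proof.* We begin with an observation.

> (H) If y ∥ w, there is a sequence of moves from a reachable stable agenda containing y and w to ↑w that does not execute w. Whenever a move of a′ in this sequence releases b′, we have (w, a′, b′) ∈ Θ.

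To see this, take unordered events labelled y and w in a word of W. List first their predecessors, then all remaining events that are not at or above the w-event, and then the rest. By Lemma 4.6 this is a trace, and the moves of its middle part are as required. Note that every pending scope not containing w fires during this sequence.

*Step 1: K(a, b) ⊆ K.* We use induction on the applications of the two rules, for all a, b and K simultaneously.

Let w ∉ K be concurrent with some y ∈ K. By (H) and Lemma 4.2(2), some reachable agenda contains w and has K as a minimal node. Let K release b there. Then b ≠ w by (P2), so b ∥ w by (S2). All neighbours of K outside K are therefore deleted in rule (i), and the component of a stays inside K.

For rule (ii), let (c, a′, b′) come from events g and e ⋖ f. Linearize the word by listing first all predecessors of f or g except e, and then e. By Lemma 4.6, the move of e releases b′ while c is on the agenda. This is done by a scope K′ that a′ closes. If c, b′ ∈ K, then K is on the agenda and meets the outcome, so K′ ⊆ K by (P2). By induction, everything derived so far for K(a′, b′) lies in K′.

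*Step 2: K(a, b) contains every task that closes K.* If K is a singleton, this and the theorem are immediate, so assume otherwise. Call a scope *small* if it is a proper subset of K. Call a small scope *quiet* if it has an outcome disjoint from K. Thus a task of K closes K iff all small scopes containing it are quiet.

Fix an outcome s′(Y) of each small scope Y. It is an outcome disjoint from K if Y is quiet, and s(Y) otherwise. For an agenda A, let cl(A) be the least set that contains the small scopes of A and, with each Y, all small scopes meeting s′(Y). Let Λ(A) be the set of tasks in cl(A) that close K. Then Λ is monotone, and Λ(↑x) = {x} if x closes K.

We claim that Λ(A) is a nonempty clique whenever A is reachable and contains a task of K. Starting from A, fire small scopes with their fixed outcomes as long as possible, but never execute a task that closes K. By the ranks, this ends in an agenda A\*. Each small scope of A\* contains a closing task that is on A\*, and is therefore quiet. Hence cl(A) consists of the fired scopes and the small scopes of A\*, and Λ(A) is the set of tasks of K on A\*. This is a clique by (S2).

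If this clique were empty, A\* would have no small scope. The task of K executed latest does not close K, so it lies in a small scope that is not quiet. That scope fires at or after this execution and releases another task of K, a contradiction.

For y ∥ y′ in K, some reachable agenda contains both, so Λ(↑y) ∪ Λ(↑y′) is a clique. Following a path in K between two closing tasks now shows that the closing tasks form a connected set. None of them is concurrent with b, by (S3). Rule (i) therefore puts them all into K(a, b).

*Step 3: K ⊆ K(a, b).* We use induction on |K|, so the theorem holds for all small scopes. Put K\* = K(a, b). Since K is connected, it suffices to show y, d ∈ K\* for every pair y ∥ d in K. We use an inner induction on the number of scopes containing both y and d.

*Case 1: some small scope Y containing y and d is not quiet.* By connectedness there are y′ ∈ Y and w ∈ K∖Y with y′ ∥ w. In the sequence (H) for this pair, Y fires in the move of some task a′ and releases some z ∈ K. Thus (w, a′, z) ∈ Θ and z ∥ w.

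By (P2), every scope containing z and w contains Y, and hence y and d. The scope Y itself does not contain w. So the inner induction gives z, w ∈ K\*. The outer induction gives K(a′, z) = Y, and rule (ii) yields Y ⊆ K\*.

*Case 2: all small scopes containing y and d are quiet.* Take the sequence (H) that starts with d and y pending and ends in ↑y. Put d₀ = d. When d_j is on the agenda, every small scope containing d_j but not y fires later in the sequence. If one such firing, of a scope Y_j in a move of a_j, releases a task of K, call that task d_{j+1} and continue. The sequence is finite, so we stop at some d_m ∥ y.

The small scopes containing d_m but not y are then quiet. By (P2), a scope containing y and d_{j+1} contains Y_j, and hence d_j. So the small scopes containing y and d_m contain d and are quiet too. Consequently d_m closes K, and the pair y, d_m again falls under Case 2.

By Step 2, d_m ∈ K\*. Moreover (y, a_j, d_{j+1}) ∈ Θ and K(a_j, d_{j+1}) = Y_j contains d_j. Applying rule (ii) backwards along the chain shows that y ∈ K\* implies d ∈ K\*. This implication holds for every ordered pair in Case 2. For the pair (d_m, y) it gives y ∈ K\*, and then d ∈ K\* follows. ∎

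The theorem has the following consequence.

> (∗∗) In a move of a that releases the set F, each fired scope K has the outcome {b ∈ F | K(a, b) = K}.

By Lemma 4.2(3), the steps of a move are therefore determined, up to order, by its initial agenda, a and F.

### 4.3 Mining algorithm

**Algorithm β.** The input is a log W and a concurrency relation ∥ that W exhibits.

1. Compute the event orders, Θ and the sets K(a, b).
2. For each event e, let F_e be the set of labels of the events f such that, among the events below f, e occurs latest in the word.
3. Take as scopes all singletons and all sets K(a, b) such that b ∈ F_e for an event e labelled a.
4. Replay each word from ↑▷. For an event e labelled a, make a move of a in which each fired scope K uses the outcome {b ∈ F_e | K(a, b) = K}. Record the outcomes used. Fail if a is not on the agenda or if the word does not end in ∅.
5. Fail unless the scopes and recorded outcomes form an admissible scope machine for ∥.
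6. Return the net β(W, ∥) given by Theorem 4.5.

For Table 1 and ∥_W, step 4 gives the following machine, which is the explanation described in the introduction.

| scope | outcomes |
|---|---|
| {▷} | {A, B}, {C, D} |
| {A} | {C}, ∅ |
| {A, B} | {D}, ∅ |
| {A, B, C, D} | {◁} |
| {B}, {C}, {D}, {◁} | ∅ |

**Theorem 4.9.** Let W exhibit ∥. The β algorithm runs in polynomial time and fails iff W has no ∥-model. Otherwise β(W, ∥) is a ∥-model of W, and L(β(W, ∥)) ⊆ L(N) for every ∥-model N of W.

*Proof.* *Running time.* With n = |T|, there are at most n² + n scopes, and each fires at most once per event. Only step 5 needs an argument. Connectedness and (S3) are checked directly. Condition (P1) holds after a successful replay, because every scope contains a task of the log.

Let 𝒫 be the family of reachable agendas generated by at most two scopes. By Lemma 4.2(2), every upset inside a reachable agenda is reachable. Hence any violation of (P2), (S1) or (S2) at a reachable agenda already occurs at a member of 𝒫.

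To compute 𝒫, start from ↑▷, and repeatedly take a step from a known member and add all upsets with at most two generators inside the result. This finds all of 𝒫, by induction on the length of a step sequence. Indeed, suppose that Y and Y′ are pending after a step (K, S). If neither is in ↑S, they were pending together before. Otherwise, take the same step from the upset generated by K and by whichever of Y and Y′ is not in ↑S, if any.

*A returned net is a model.* The replays show that it fits W, and it is restart-free by Theorem 4.5. Its concurrency relation is contained in ∥ by (S2), and contains ∥ by (H).

*Every model contains the result.* Let N be a ∥-model, and let 𝒮 be its machine from Theorem 4.4. Choose a run consisting of moves for each word of W. We modify 𝒮 twice.

First, remove all outcomes not used in the chosen runs. Every scope fires in these runs, so (P1) is kept. The other conditions are inherited, since there are no new reachable agendas and no new closing tasks.

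Second, delete the *idle* scopes, that is, the non-singletons whose only remaining outcome is ∅. Step sequences project to the smaller machine by omitting idle steps. They lift back by firing idle scopes as soon as these are minimal. The closing tasks of the remaining scopes do not change. So this deletion preserves traces and admissibility.

Call the result 𝒮_W. It is admissible, and its traces include W and lie in L(N). By Lemma 4.6(2), the move of an event e releases exactly F_e. Every non-singleton scope of 𝒮_W releases a task in some chosen run. By Theorem 4.8, the scopes of 𝒮_W are thus exactly those of step 3. By (∗∗), step 4 performs the steps of the chosen runs, up to order.

Hence β computes 𝒮_W, whichever model N we started from. It does not fail, and its traces lie in L(N). ∎

The algorithm can be made to succeed on every log. Start with ∥_W and delete concurrent pairs until β succeeds. At the latest this happens for the empty relation, because the state machine with one hidden transition for each pair a >_W b is an ∅-model. The result is always sound, fits the log, and is least among the restart-free fitting nets with its concurrency relation.

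**Theorem 4.10.** Let N be a restart-free net and W a fan-complete log of N.

1. If W exhibits ∥_N, then L(β(W, ∥_N)) = L(N).
2. If N has no two-loops and W is also >-complete, then ∥_W = ∥_N and L(β(W, ∥_W)) = L(N). In particular, this applies to every acyclic net.

*Proof.* (1) We show that the first modification in the previous proof removes nothing. Let S be an outcome of a scope K of 𝒮. Since K fires in some move, some task a closes K. By (∗), a move from ↑a to some ↑F contains (K, S).

Extend this move to a run, with trace uav. By Lemma 4.6(2), all events of v lie above the displayed a, and the minimal ones are labelled by F. So F is a fan of a.

By fan-completeness, some word of W has an event labelled a with fan F. Linearize it as u′av′, where v′ consists of the events above that event. By Lemma 4.6, 𝒮_W has a move from ↑a to ↑F. This lifts to a move of 𝒮 that uses only outcomes from the chosen runs. By (∗∗), the two moves have the same steps. So (K, S) is used.

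(2) Concurrent tasks can fire consecutively in both orders, so ∥_N ⊆ ∥_W. Suppose that a >_W b but not a ∥_N b. Then the corresponding move of a releases b, so a ⇝_N b by Lemma 4.6(1) and Theorem 4.4. A pair in ∥_W but not in ∥_N would therefore be a two-loop. ∎

Fans are sets of tasks that can be enabled together. If at most d tasks of N are ever enabled together, then some log with at most n² + n(n+1)^d traces is complete in both senses.

Fan-completeness is only a convenient sufficient condition. To compare β with other miners, define a *notion of completeness* as an assignment to each restart-free net N of a nonempty family of logs W ⊆ L(N) that is closed under adding traces of N.

**Theorem 4.11.** Suppose that, under some notion of completeness, some function of (W, ∥_N) rediscovers every restart-free net N from each of its complete logs W. Then β rediscovers N from each such log that exhibits ∥_N.

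*Proof.* Put N′ = β(W, ∥_N). It is restart-free, has the same concurrency relation as N, and satisfies W ⊆ L(N′) ⊆ L(N). Let W′ be complete for N′. Then W ∪ W′ is complete for both nets, so L(N′) = L(N). ∎

### 4.4 Limitations of the β algorithm

The running time is polynomial in the log, but a sufficient log can be exponentially larger than the net. Among k parallel tasks, a hidden choice can allow any family of selections. By Theorem 4.11, this cost is inherent in the class. Miners that assume independent options can avoid it.

The free-choice assumption cannot simply be dropped. Without it, hidden transitions can remember the state of any finite automaton while a task runs. Every finite log is then itself the set of traces of a sound workflow net without concurrent tasks. Gold's argument [15] then rules out rediscovering all such nets.

It remains to justify the exclusion of restarts. Consider the following *prediction problem*. A learner receives ∥_N and a >-complete log of N. It is then shown words one at a time, guesses whether each is in L(N), and is told the answer. It need not produce a net.

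**Theorem 4.12.** Consider nets with n tasks, at most d of which are ever enabled together.

1. For restart-free nets, a polynomial-time learner makes at most (n² + n)(n+1)^d errors.
2. If restarts are allowed, then already for d = 9 no polynomial-time learner has an error bound polynomial in the size of the net, unless RSA can be inverted in probabilistic polynomial time.

*Proof.* (1) The initial log exhibits ∥_N. Guess "yes" for w iff W ∪ {w} is a log on which β computes the same machine as on W. Such a guess is correct by Theorem 4.9. After an error, add w to W. This adds an outcome to 𝒮_W, which has at most n² + n scopes with outcomes of size at most d.

(2) Consider a branching program of length ℓ with states 0, …, 4 and initial state 0. Its j-th instruction changes state q to δ_j(q, x_{π(j)}), where the order π is fixed and public. Take tasks u_{j,k} (0 ≤ j ≤ ℓ, 1 ≤ k ≤ 4), tasks v_{j,ξ} (1 ≤ j ≤ ℓ, ξ ∈ {0, 1}), and tasks v, v′ and z. Define the following *rounds*:

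- {v};
- {u_{j−1,k} | k > q} ∪ {v_{j,ξ}} ∪ {u_{j,k} | k ≤ δ_j(q, ξ)}, for all j, q and ξ;
- {u_{ℓ,k} | k > q} ∪ {v′}, for each accepting state q;
- {z, a, b}, for any two distinct tasks a, b from this list other than z.

For each round, a hidden transition marks the input places of its tasks and the output places of all other listed tasks. A hidden join collects all output places. A hidden choice then starts another round or leads to ◁. This net is sound and free-choice, and it enables at most nine tasks together.

Any two listed tasks are concurrent. The traces made of one or two rounds containing z form a >-complete log of polynomial size. Neither the relation nor this log depends on the program.

Put u_j = u_{j,1}u_{j,2}u_{j,3}u_{j,4}, and for an input x consider the word

▷ v u₀ v_{1,x_{π(1)}} u₁ ⋯ v_{ℓ,x_{π(ℓ)}} u_ℓ v′ ◁.

Each round without z has exactly one v-task. A division of this word into rounds therefore cuts each u_j after some number q_j of letters. The division is valid iff q₀, …, q_ℓ is an accepting computation on x.

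A learner thus predicts width-five branching programs. By Barrington's theorem [7], with identity instructions inserted to fix π, it predicts circuits of logarithmic depth. A polynomial error bound gives polynomial-time learning from random examples [22]. Kearns and Valiant [17] showed that such learning of logarithmic-depth circuits inverts RSA. ∎

## 5 Related Work

The α algorithm [1] has been extended to short loops [23]. The α# algorithm [29] detects five structural types of prime invisible tasks, and α$ [16] combines invisible tasks with certain non-free-choice constructs. Badouel [6] characterized the nets that α reconstructs. Weidlich and van der Werf [28] related relations between pairs of transitions to trace equivalence for sound free-choice nets. The limits of such pairwise descriptions are studied in [25].

The inductive miner [20] returns sound models and rediscovers classes of process trees, including classes with silent steps [21]. Its extensions to partial orders and choice graphs accept partially ordered input [18]. Their models correspond to hierarchically nested nets, a proper subclass of the sound free-choice nets [19]. These methods can return models with restarts and can need far fewer traces, so our results do not subsume them. Split Miner [5] builds unstructured gateways heuristically, without a comparable rediscovery theorem.

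Least fitting models are known from region theory [8], but for nets without hidden transitions and without a guarantee of soundness. A variant based on integer programming guarantees relaxed soundness [30]. An independence relation is used as additional input in [26], and fans resemble the output bindings of causal nets [4]. For an empty concurrency relation, β reduces to the inference of local languages [13]. The argument in Theorem 4.11 goes back to Gold [15].

Our structural analysis starts from the blocking theorem [14, 27]. Moving a firing to the front is the "expediting" of [3]. Related decompositions of sound deterministic negotiations appear in [11]. Muscholl and Walukiewicz [24] learn such negotiations from queries when all actions are visible. The places in Appendix A.3 follow the familiar idea of dead-path elimination.

## 6 Conclusion

Hidden tasks do not prevent the rediscovery of restart-free sound free-choice nets, however unstructured their routing is. For a concurrency relation that the log exhibits, the fitting nets of this class have a least member whenever there are any, and β finds it in polynomial time. We have not treated noise or duplicate tasks. With restarts, efficient prediction from ordinary traces is cryptographically hard. Whether richer logs remove this obstacle remains open.

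## A Proofs of the theorems in Section 4.1

### A.1 From a net to a proper machine

Let N be a net. For clusters q ≠ r, write q ≺ r if r is marked in M_q. In that case a shortest sequence from M_q to [o] enables r after at least one firing. By Property 2.3, M_r is strictly closer to [o] than M_q. So the reflexive transitive closure ≤ of ≺ is a partial order. Tasks are minimal in it, since a marked task is enabled.

For a reachable marking M, let A(M) be the upset generated by its marked clusters. For a transition t, let S_t be the set of clusters containing a place of t•. Write q co r if q ≠ r and some reachable marking enables both.

**Claim 1.** Every cluster marked in M is at or above a cluster enabled in M.

*Proof.* Let r be marked but have an empty place p. The token of an S-component through p is not in o, so it lies in a cluster q. We have q ≠ r, since otherwise r could never be enabled. Go to M_q without firing q. The place p stays empty, so r does not fire, and q ≺ r. Repeat the argument with q. ∎

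**Claim 2.** If q co r and q ≤ x, then r < x or x co r.

*Proof.* By induction along a chain, it suffices to treat q ≺ x. By Property 2.3, some reachable M enables exactly q and r. Let σ lead from M to M_r avoiding r, and let σ′ lead from M to M_q avoiding q.

No cluster fires in both sequences. Otherwise, let y be the first such cluster in σ. It differs from q and r, so one of its places is empty in M. The token of an S-component through that place must move before y first fires. The cluster holding this token therefore fires earlier in both sequences, a contradiction.

Hence σσ′ can fire, and it leads to M′ = M_q + M_r − M. If x fires in σ, then x co r. Otherwise x is still marked in M′, and by Claim 1 we have x ≥ y for some y enabled in M′.

The markings M′ and M_r agree on the places of q, so y ≠ q. Thus some place of y is empty in M_q. By the formula for M′, this place is marked in M_r and empty in M. Therefore y ≠ r, and r ≺ y ≤ x. ∎

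Taking x = r shows that distinct clusters enabled together are incomparable. With Claim 1, the clusters enabled in M are exactly the minimal elements of A(M).

**Claim 3.** If a transition t of cluster q leads from M to M′, then ↑S_t ∩ A(M) ⊆ ↑q and A(M′) = (A(M)∖{q}) ∪ ↑S_t.

*Proof.* Let x ∈ ↑S_t ∩ A(M), and suppose that x ∉ ↑q. Then x ≥ r for an enabled r ≠ q, so x co q by Claim 2. Fire t in a marking that enables x and q. By safeness, x ∉ S_t. The resulting marking thus enables x and marks a cluster strictly below x, a contradiction.

In the equation, the only inclusion that is not immediate is that q ≺ x implies x ∈ A(M′). Follow a sequence from M to M_q that avoids q. We show, going backwards, that x is always at or above a marked cluster other than q. This holds in M_q. If a firing u of a cluster r newly marks such a cluster, then x ∈ ↑S_u. As q is marked, the first assertion gives x ≥ r, so the statement held before u. It therefore holds in M, and the cluster concerned is still marked in M′. ∎

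Give each cluster the outcomes S_t of its transitions, and take A([i]) as the initial agenda. This is a proper machine 𝓜, and its step sequences correspond to the firing sequences of N.

### A.2 From a proper machine to a scope machine

We now prove Theorem 4.4. For a node q of 𝓜, let U_q be the set of tasks a ≤ q. The scopes are the connected components of the sets U_q in (T, ∥_N). They include the singletons, because U_a = {a}. For a scope K, put

Q_K = {q | K is a component of U_q}, E_K = ⋃_{K′ ⊃ K} Q_{K′}, D_K = Q_K ⊔ E_K,

where K′ ranges over the scopes properly containing K. Then D_K = ⋂_{a∈K} ↑a, and both D_K and E_K are upsets. By Lemma 4.2(2), D_K is reachable.

A *phase* of K with outcome S ⊆ T is a step sequence of 𝓜 from D_K to E_K ∪ ↑S that fires no node of E_K. It fires no task, except that for K = {a} its first step fires a. The outcomes of K are those of its phases.

**Claim 4.** If w ∉ K is concurrent with some y ∈ K, then w is concurrent with every task b in an outcome S of K.

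*Proof.* A reachable agenda containing w and y contains the upset Q_K ⊔ (E_K ∪ ↑w), which is therefore reachable. By Lemma 4.2(4), the phase leads from it to (↑S∖E_K) ⊔ (E_K ∪ ↑w). As E_K contains no tasks, b lies in the first part, while w lies in the second. ∎

For an agenda 𝒜 of scopes, put Φ(𝒜) = ⋃_{K∈𝒜} Q_K = ⋃_{K∈𝒜} D_K. It contains the same tasks as 𝒜.

**Claim 5.** If 𝒜 is reachable, then Φ(𝒜) is reachable and the sets Q_K for K ∈ 𝒜 are pairwise disjoint. Every step at 𝒜 satisfies (P2) and is simulated by a phase.

*Proof.* The first sentence holds initially. Assume it for 𝒜, and let a step (K, S) lead to 𝒜′. Put C = Φ(𝒜∖{K}), an upset containing E_K. By Lemma 4.2(4), the phase leads from Q_K ⊔ C to (↑S∖E_K) ⊔ C = Φ(𝒜′). In particular ↑S ∩ C ⊆ E_K. By the assumed disjointness, this gives:

> If K′ ∈ 𝒜∖{K} and Q_{K′} meets ↑S, then K ⊂ K′.

If K′ meets S, then Q_{K′} ⊆ ↑S, so (P2) follows.

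For disjointness in 𝒜′, let K′ contain some b ∈ S, and let K″ ∈ 𝒜′ and q ∈ Q_{K′} ∩ Q_{K″}. If K″ meets S, then it contains b or a task concurrent with b. Otherwise the displayed statement gives K ⊂ K″. Being connected, K″ then contains a neighbour of K outside K, which is concurrent with b by Claim 4. In both cases K′ and K″ are the same component of U_q. ∎

Thus every trace of the scope machine is a trace of N. For the converse, let 𝒜 be reachable and let σ lead from Φ(𝒜) to ∅. We show by induction on the length of σ that 𝒜 can reach ∅ while executing the same word.

Let 𝒜 ≠ ∅. If it has a minimal non-singleton scope, call that scope K. Otherwise σ starts with a task a. In that case put K = {a} and take this first step. Let C = Φ(𝒜∖{K}). While some minimal node outside C is not a task, move its first step in σ to the front and take it.

At least one step is taken, since Q_K ≠ ∅. We end in B ⊔ C, where the minimal elements of B form a set S of tasks. By Lemma 4.2(4), the same steps lead from D_K to B ⊔ E_K = ↑S ∪ E_K. They are therefore a phase of K. Take the step (K, S) and apply the induction hypothesis.

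So the traces agree. Every task occurs in a trace, which gives (P1). Conditions (S1) and (S2), and the claim about tasks enabled together, follow from the simulation. Finally, if a closes a scope with b in an outcome, simulating the move in (∗) gives a ⇝_N b. Since N is restart-free, (S3) holds. ∎

### A.3 From a scope machine to a net

We prove Theorem 4.5. Draw an arc Y → Y′ between scopes if Y ⊂ Y′ or if Y′ is a task in an outcome of Y. For a scope R and a set 𝒜 of scopes, let V_R(𝒜) be the set of endpoints of paths, possibly of length zero, that start in 𝒜 and visit only proper subsets of R. These are the scopes for which R may still have to wait.

**Claim 6.** If K is minimal in a reachable agenda 𝒜 and K ⊂ R, then V_R({K}) ∩ V_R(𝒜∖↑K) ⊆ V_R(⇑K).

*Proof.* Call Y *free of* Z if Y ∉ ↑Z and some reachable agenda contains Y and has Z as a minimal node. In that case, by Lemma 4.2(2) and (3), both are minimal in some reachable agenda, so Z is also free of Y.

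Suppose that Y is free of Z and Y → Y′. Then ↑Y′ ∩ ↑Z ⊆ ↑Y, and either Z ⊂ Y′ or Y′ is free of Z. This is immediate if Y ⊂ Y′. Otherwise, release Y′ at an agenda in which Y and Z are minimal, and apply (P2).

Now let X violate the claim. There are paths to X from K and from 𝒜∖↑K, and both avoid ⇑K. Every scope on the second path is free of K. Hence K is free of X.

By induction along the first path, each of its scopes Y is free of X and satisfies ↑Y ∩ ↑X ⊆ ↑K ∩ ↑X. Indeed, a successor properly containing X would lie in ↑K ∩ ↑X ⊆ ⇑K. At the end of the path, X is free of itself, which is absurd. ∎

For each scope R, create a place o_R and a set In(R) of places, consisting of p_R and one place p_{Y,R} for each scope Y ⊂ R. Encode an agenda by

μ(𝒜) = {p_R | R ∈ 𝒜} ∪ {p_{Y,R} | R ∈ 𝒜, Y ⊂ R, Y ∉ V_R(𝒜)}.

Then In(R) ⊆ μ(𝒜) iff R is minimal in 𝒜. For an outcome S of K, put

Out(K, S) = μ(⇑K ∪ ↑S) ∖ (μ(↑K)∖In(K)).

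**Claim 7.** If a step (K, S) leads from a reachable 𝒜 to 𝒜′, then μ(𝒜′) = (μ(𝒜)∖In(K)) ⊔ Out(K, S).

*Proof.* We show that the step removes only In(K), and adds a set of places that does not depend on 𝒜. Since ↑K is reachable, this set is Out(K, S). Consider the places In(R) for each R ∈ 𝒜′.

- If R ∈ ↑S∖⇑K, then the upset 𝒜∖{K} contains no subset of R. The places are empty once In(K) is removed, and V_R(𝒜′) = V_R(↑S).
- If R ∈ 𝒜∖↑K, then R ∉ ↑S by (P2). The pending subsets of R do not change.
- If R ∈ ⇑K, then V_R(↑S) ⊆ V_R({K}), so V_R can only shrink. By Claim 6, it loses exactly V_R({K})∖V_R(⇑K ∪ ↑S). ∎

For each scope K, add a transition t_K from In(K) to o_K. It is the task a if K = {a}, and is hidden otherwise. For each outcome S of a scope K ≠ {◁}, add a hidden transition t_{K,S} from o_K to Out(K, S). The source is p_{▷} and the sink is o_{◁}. This free-choice net is computed in polynomial time.

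By Claim 7 and Lemma 4.2(3), its reachable markings are the sets μ(𝒜), for reachable 𝒜, with In(K) replaced by o_K for some of the minimal scopes K. So the net is safe. By (S1), the sink is marked only when nothing else is. By (P1) and Lemma 4.2(2), the sink can always be reached and no transition is dead.

For K ≠ {◁}, the set Out(K, S) is nonempty. Otherwise the step from ↑K would leave no minimal scope, contradicting (S1). Following tokens backwards and forwards in complete firing sequences now shows that every node lies on a path from source to sink. The net is therefore a sound workflow net.

In a firing sequence, each t_{K,S} can be moved directly behind the t_K that supplied its token. Hence the traces and the concurrent pairs are as stated.

Finally, the only reachable marking that enables just the task a is μ(↑a). If a triggers b, then b is thus released in a move of a. By Lemma 4.6(1) and (S3), a ∥ b does not hold. By (S2), the net is restart-free. ∎
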